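# Summable Pairwise Couplings Give Synchronising Random Maps for Non-Atomic Markov Chains

Claude

*Autonomous unpublished manuscript*

We ask when a coupling of two copies of a Markov chain can be replaced by random maps which drive all copies at once. Consider a chain on a complete separable metric space, with a stationary distribution and non-atomic transition probabilities. Suppose that two copies with independent stationary starting points can be coupled faithfully so that their distances are almost surely summable; Wasserstein contraction is enough. We prove that the chain can then be written as $X_n=F(X_{n-1},\xi_n)$, with i.i.d. $\xi_n$, so that copies with independent stationary starting points and the same noise merge in probability. Moreover, $X_n$ is a function of $\xi_n,\xi_{n-1},\ldots$, and $\xi_n$ is a function of $(X_{n-1},X_n)$. This solves the representation problem of Wiener and Rosenblatt for such chains, with no minorisation condition. The map $F$ is only measurable, and no rate is obtained for it. An example shows that a two-step minorisation cannot replace the coupling hypothesis.

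Keywords. Coupling, pseudo-small set, iterated random functions, coupling from the past, Wasserstein contraction, innovations.

## 1. Introduction.

Copies of a Markov chain can be brought together in two ways. A *pairwise coupling* involves two copies, and may inspect both states before deciding how they move. A *simultaneous coupling* writes the chain as $X_n=F(X_{n-1},\xi_n)$ and gives every copy the same noise $\xi_n$. Each copy must then move without knowing where the others are.

Roberts and Rosenthal (2001) studied this distinction through *pseudo-small sets*, on which the $n_0$-step transition probabilities overlap in pairs, and *small sets*, on which they share a single component. They noted that the former serve for convergence bounds but do not directly give coalescence. They also proved that, for $\phi$-irreducible aperiodic chains on countably generated spaces, a pseudo-small set becomes small once $n_0$ is increased. However, increasing $n_0$ gives a simultaneous coupling only for a power of the kernel. It also gives nothing for chains which do not converge in total variation.

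Many convergence proofs are pairwise. Examples include path coupling (Bubley and Dyer, 1997), coarse Ricci curvature (Ollivier, 2009), and the weak Harris theorem (Hairer, Mattingly, and Scheutzow, 2011). On the other hand, simultaneous couplings underlie iterated random functions (Diaconis and Freedman, 1999), coupling from the past (Propp and Wilson, 1996), and functional dependence measures (Wu, 2005).

A simultaneous coupling is always a pairwise one, but the converse is problematic. Even in a single step, coupling many distributions at once can nearly double the disagreement probabilities (Angel and Spinka, 2019). Such a loss is paid at every step, and so may outweigh any contraction. Indeed, the natural $F$ may fail to bring copies together even for a uniformly ergodic chain (Doukhan and Truquet, 2026).

A closely related question goes back to Wiener (1958) and Rosenblatt (1959): when is a stationary process a one-sided function of i.i.d. *innovations*, themselves computed from the process? Rosenblatt (1960) treated countable chains, and Hanson (1963) treated real-valued chains satisfying a one-step minorisation condition. Triviality of the tail is not sufficient (Rosenblatt, 2009). Vershik's standardness criterion (see Émery and Schachermayer, 2001) does produce innovations from pairwise couplings, but by a rule which may vary with time and depend on the whole past. Hoffman and Rudolph (2002) obtain a time-homogeneous rule for uniformly finite-to-one endomorphisms, where the present state already determines the whole past.

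In this paper we show that pairwise coupling is enough, provided that the transition probabilities have no atoms and that a faithful coupling makes the distances summable. There is then a single $F$, depending only on the current state and the current noise, for which the backward iterates from a stationary starting point converge in probability, and for which the $\xi_n$ are innovations. In fact, a generic $F$ has these properties. In particular, every non-atomic Wasserstein-contractive chain with a stationary distribution is a synchronising system of iterated random functions.

The idea is as follows. If $F$ could remember a reference trajectory, then every copy could follow that trajectory using the pairwise coupling. But $F$ cannot store anything, since the new state must have law exactly $P(x,\cdot)$. What a non-atomic draw *can* carry, in its fine digits, is a fresh uniformly distributed symbol. We take this symbol to be a labelling of the tree of possible futures, and at each step we apply the same uniformly random relabelling to every copy. As with a one-time pad, each copy sees only noise, while the relation between two copies is preserved. The use of tree automorphisms comes from Vershik's theory and from Hoffman and Rudolph (2002). The use of Baire category to build codings is due to Burton and Rothstein (1977).

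Section 2 gives definitions, Section 3 states the main results, and Section 4 contains examples. The proof occupies Sections 5 to 7. Section 8 shows that a geometric rate is available under contraction if the driving rule is allowed to have memory. Some routine facts are collected in the Appendix.

## 2. Definitions.

Let $(\mathcal X,d)$ be a complete separable metric space with $d\le1$. (An unbounded metric may be replaced by its minimum with 1.) Let $P$ be a Borel transition kernel on $\mathcal X$, with stationary distribution $\pi$. We call $P$ *non-atomic* if $P(x,\cdot)$ has no atoms for $\pi$-a.e. $x$.

All maps are Borel, and "uniform" means uniform on $[0,1)$ unless another set is named. We use freely that regular conditional distributions exist, that a draw from a kernel can be written as a function of its argument and one uniform variable, and that one uniform variable can be split into countably many independent ones (Kallenberg, 2002).

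**Definition.** A process $(X_t,Z_t)_{t\ge0}$ is a *faithful coupling* (Rosenthal, 1997) if, given $(X_s,Z_s)_{s\le t}$, the laws of $X_{t+1}$ and $Z_{t+1}$ are $P(X_t,\cdot)$ and $P(Z_t,\cdot)$. It is a *summable coupling* if, in addition, $X_0$ and $Z_0$ are independent with law $\pi$, and
$$\sum_{t\ge0}d(X_t,Z_t)<\infty\qquad\text{a.s.}\tag{1}$$

**Definition.** An *update function* is a map $F:\mathcal X\times[0,1)\to\mathcal X$ such that $F(x,\xi)\sim P(x,\cdot)$ for every $x$, when $\xi$ is uniform. Given i.i.d. uniform $\xi_n$, write $F_n=F(\cdot,\xi_n)$ and
$$s_n(F)=\mathbf E\,d\big(F_n\circ\cdots\circ F_1(X),\;F_n\circ\cdots\circ F_1(Y)\big),$$
where $X,Y\sim\pi$ are independent of each other and of the noise. We call $F$ *synchronising* if $s_n(F)\to0$.

Let $\mathcal U$ be the set of update functions, identified when equal almost everywhere, with the metric
$$\Delta(F,F')=\mathbf E\,d\big(F(X,\xi),F'(X,\xi)\big),\qquad X\sim\pi .$$
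This space is complete (see Appendix). Each $F\in\mathcal U$ has a *stationary solution* $(X_n,\xi_n)_{n\in\mathbf Z}$. Here $X_n\sim\pi$, $X_n=F_n(X_{n-1})$, and $\xi_n$ is independent of $(X_k,\xi_k)_{k<n}$.

## 3. From pairs to random maps.

Our main result is the following.

**Theorem 1.** *Let $P$ be non-atomic and have a summable coupling. Then there is an update function $F$ with the following properties, where $(X_n,\xi_n)$ is its stationary solution.*

*(a) $F$ is synchronising.*

*(b) There is a map $\Psi$ with $X_n=\Psi(\xi_n,\xi_{n-1},\ldots)$ a.s. If $Y\sim\pi$ is independent of the noise, then $F_0\circ F_{-1}\circ\cdots\circ F_{-n}(Y)\to X_0$ in probability.*

*(c) There is a map $\Gamma$ with $\xi_n=\Gamma(X_{n-1},X_n)$ a.s.*

*Moreover, the update functions with these properties form a dense $G_\delta$ subset of $\mathcal U$.*

Parts (b) and (c) together say that the chain and the i.i.d. sequence $(\xi_n)$ generate the same filtration, up to null sets.

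The hypothesis is close to being necessary. If $F$ is synchronising, then two copies driven by $F$ form a faithful coupling with $d(X_t,Z_t)\to0$ in probability. Condition (1) strengthens this convergence to summability.

We next record the usual ways of verifying (1). A *coupling kernel* is a kernel $Q$ on $\mathcal X\times\mathcal X$ such that $Q((x,z),\cdot)$ has marginals $P(x,\cdot)$ and $P(z,\cdot)$.

**Corollary 2.** *Let $P$ be non-atomic. Suppose there are a coupling kernel $Q$, a finite Borel function $D\ge d$, and $\rho<1$, such that*
$$QD\le\rho D.\tag{2}$$
*Then the conclusions of Theorem 1 hold. In particular, they hold if $P$ is a strict contraction in the $L^1$ Wasserstein distance of a complete separable metric.*

**Proof.** Under $Q$, started from $(x,z)$, the sum in (1) has mean at most $D(x,z)/(1-\rho)$. For the last assertion, let $D$ be the given metric, let $d=\min(D,1)$, and choose optimal couplings measurably (Villani, 2009, Corollary 5.22). ∎

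**Corollary 3.** *Let $P$ be non-atomic, and let $C$ be a Borel set which is $(1,\epsilon)$-pseudo-small; that is, $P(x,\cdot)\wedge P(z,\cdot)$ has mass at least $\epsilon>0$ for all $x,z\in C$. Suppose that two independent copies, from any starting points, a.s. visit $C$ at a common time. Then the conclusions of Theorem 1 hold.*

**Proof.** Move the copies independently off $C\times C$, couple them maximally on $C\times C$, and keep them together once they meet. They meet a.s., so (1) holds. ∎

Atoms, such as those of Metropolis kernels, can be accommodated by adjoining an irrelevant coordinate.

**Corollary 4.** *Let $P$ have a summable coupling, with atoms allowed. Adjoin to the state a second coordinate in $[0,1]$, drawn uniformly and independently at each step. Then the conclusions of Theorem 1 hold for the enlarged chain.*

**Proof.** The enlarged kernel is non-atomic. Use the given coupling on the first coordinate, and make the second coordinates equal from time 1 onwards. ∎

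## 4. Examples.

**Example #1: Kac's walk.**

On $SO(k)$, $k\ge3$, choose a coordinate plane at random, and multiply the current state by a rotation of that plane through a uniform angle. The obvious update function is an isometry, so it never brings two copies closer. Also, $P(x,\cdot)$ lives on finitely many circles through $x$. Hence no set of positive Haar measure is $(1,\epsilon)$-pseudo-small, and one-step minorisation is unavailable.

However, Oliveira (2009) proved that $P$ is a strict contraction in the $L^2$ Wasserstein distance of the Riemannian metric. By Jensen's inequality, Corollary 2 applies. Thus Kac's walk has a synchronising update function whose noise is a sequence of innovations.

**Example #2: Small but not synchronisable.**

The next chain is a stationary version of an example of Tsirelson (see Ceillier and Leuridan, 2014).

Let $q_k=16^{2^k}$. A state is a sequence $(f_k)_{k\ge0}$, where $f_k$ is a polynomial of degree at most 4 over the field $\mathbf F_{q_k}$. The state space is a compact product of finite sets. Since $q_{k+1}=q_k^2$, we may identify $\mathbf F_{q_{k+1}}^2$ with $\mathbf F_{q_k}^4$.

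To make a transition, choose independent, uniformly distributed $c_k\in\mathbf F_{q_k}$ and $u_k\in\mathbf F_{q_{k+1}}$ for all $k$. The new $k$th polynomial has constant term $c_k$, and its other four coefficients are given by $(u_k,f_{k+1}(u_k))$.

**Proposition 5.** *This chain is non-atomic, and $P^2(x,\cdot)=\pi$ for every $x$, where $\pi$ is the product of the uniform distributions. Nevertheless, it has no synchronising update function.*

**Proof.** The infinitely many $c_k$ make the kernel non-atomic. After two steps, the $k$th polynomial is specified by $c_k'$, $u_k'$, and $c_{k+1}+g_{k+1}(u_k')$. Here primes refer to the second step, and the polynomials $g_k$ are independent of all the $c$'s. Hence the law after two steps is $\pi$.

Now consider any faithful coupling with independent stationary starting points. Suppose the two $(k+1)$st polynomials differ at some time. The $k$th polynomials can agree at the next time only if $u_k$ is a root of their difference, which has conditional probability at most $4/q_{k+1}$. So the zeroth polynomials agree at time $n$ with probability at most
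$$q_n^{-5}+\sum_{k\ge1}4/q_k<1/2 .$$
States with different zeroth polynomials are a fixed distance apart, so $s_n(F)\not\to0$ for every $F$. ∎

Thus even a small state space, with $n_0=2$ and $\epsilon=1$, does not imply Theorem 1(a). In particular, the coupling built from a minorisation with $n_0>1$ cannot always be made faithful at the intermediate times.

**Example #3: Stationary processes.**

Let $(W_n)$ be a real stationary process whose conditional law given the past is a.s. non-atomic. Suppose that two copies with independent pasts can be continued faithfully so that $\sum_n\min(1,|W_n-W'_n|)<\infty$ a.s. Apply Theorem 1 to the chain $X_n=(W_n,W_{n-1},\ldots)$, with
$$d(x,x')=\sum_{j\ge0}2^{-j-1}\min(1,|x_j-x'_j|).$$
It follows that $(W_n)$ is a one-sided function of i.i.d. innovations, as Wiener asked.

## 5. Selections and plans.

We shall repeatedly use the following form of Lusin's theorem.

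**Lemma 6.** *Let $\mu$ be a probability measure on a Borel subset $E$ of a complete separable metric space, and let $g$ be a Borel map from $E$ to a separable metric space. Given $c<\infty$ and $\epsilon>0$, there is $\delta>0$ such that*
$$\mathbf P\big(\operatorname{dist}(A,B)\le\delta,\ \operatorname{dist}(g(A),g(B))>\epsilon\big)\le\epsilon$$
*for all random variables $A,B$ whose laws are both at most $c\mu$.*

**Proof.** There is a compact set of measure at least $1-\epsilon/(2c)$ on which $g$ is continuous, and hence uniformly continuous. ∎

The next lemma selects one of several candidate moves so as to imitate a given update function. The selection is stable under small changes in the candidates. The matching device is the replica–surrogate construction of Hartline, Kleinberg, and Malekian (2011).

**Lemma 7.** *Let $F\in\mathcal U$ and $\gamma>0$. There are $M\in\mathbf N$, $\kappa<\infty$, and a random index $J(x,\mathbf y)\in\{1,\ldots,M\}$, which is a function of $x\in\mathcal X$, $\mathbf y\in\mathcal X^M$, and two independent uniform variables $\xi,\zeta$, such that:*

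*(i) for each $(x,\mathbf y)$, the index $J(x,\mathbf y)$ is uniformly distributed;*

*(ii) if $X\sim\pi$, the $y_j$ are conditionally i.i.d. $P(X,\cdot)$, and $(X,\mathbf y)$ is independent of $(\xi,\zeta)$, then $\mathbf E\,d(y_J,F(X,\xi))\le\gamma$;*

*(iii) for all $(x,\mathbf y)$ and $(x',\mathbf y')$,*
$$\mathbf P\big(J(x,\mathbf y)\ne J(x',\mathbf y')\big)\le\kappa\Big(d(x,x')+\frac1M\sum_jd(y_j,y_j')\Big).$$

**Proof.** Approximate $F$ by a map taking finitely many values $b_l$, on sets $A_l\subseteq\mathcal X\times[0,1)$. Approximate each $\mathbf 1_{A_l}$ in $L^1(\pi\times\mathrm{Leb})$ by a bounded Lipschitz function $\varphi_l$, and put $\varphi(x,u,y)=\sum_l\varphi_l(x,u)\,d(b_l,y)$. Then $\varphi$ is Lipschitz, with constant $\kappa_0$ say, and we can ar\-range that
$$\mathbf E\sup_y\big|\varphi(X,\xi,y)-d(F(X,\xi),y)\big|\le\gamma/4.$$

Use $\zeta$ to draw a uniformly distributed index $I$, uniform variables $\xi_j$ for $j\ne I$, and a uniform variable $V_\sigma$ for each permutation $\sigma$ of $\{1,\ldots,M\}$, all independently. Put $\xi_I=\xi$. Then $I$ is independent of the $\xi_j$ and $V_\sigma$. Let $\sigma^*$ minimise
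$$\frac1M\sum_j\varphi(x,\xi_j,y_{\sigma(j)})+\frac\gamma4V_\sigma,\tag{3}$$
and set $J=\sigma^*(I)$. Since $\sigma^*$ is independent of $I$, (i) holds.

In the setting of (ii),
$$\mathbf E\,d(y_J,F(X,\xi))=\mathbf E\frac1M\sum_jd(y_{\sigma^*(j)},F(X,\xi_j))\le\mathbf E\min_\sigma\frac1M\sum_jd(y_{\sigma(j)},F(X,\xi_j))+\frac{3\gamma}4 .$$
The minimum is the Wasserstein distance between two empirical measures of $P(X,\cdot)$. Its mean tends to zero as $M\to\infty$, so we can fix $M$ for which (ii) holds.

For (iii), let $\eta$ be $\kappa_0$ times the expression in brackets there. Replacing $(x,\mathbf y)$ by $(x',\mathbf y')$ changes each value of (3) by at most $\eta$. So the minimiser can change only if two of the original values lie within $2\eta$ of each other. For a given pair of permutations this has probability at most $16\eta/\gamma$. We may therefore take $\kappa=16\kappa_0(M!)^2/\gamma$. ∎

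We now describe the information which each copy will carry.

**Definition.** Given $K,n\in\mathbf N$, a *plan* is a bijection $\lambda$ of the infinite words over $\{0,\ldots,K-1\}$ with two properties. For each $t$, the first $t$ letters of $\lambda(w)$ depend only on the first $t$ letters of $w$; and all letters after the $n$th are unchanged. The plans form a finite group $\mathcal A(K,n)$.

For a letter $a$, define the letter $\lambda(a)$ and the plan $\lambda^a$ by $\lambda(aw)=\lambda(a)\lambda^a(w)$. For $u=(a+v)/K$ with $0\le v<1$, put
$$\lambda\cdot u=(\lambda(a)+v)/K,\qquad\lambda^u=\lambda^a .$$
The map $u\mapsto\lambda\cdot u$ preserves Lebesgue measure, and
$$(\lambda\tau)\cdot u=\lambda\cdot(\tau\cdot u),\qquad(\lambda\tau)^u=\lambda^{\tau\cdot u}\,\tau^u.\tag{4}$$

Fix $F\in\mathcal U$. To *execute* a plan $\lambda_0$ from a state $x_0$, with inputs $\omega_1,\omega_2,\ldots$, means to form
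$$x_t=F(x_{t-1},\lambda_{t-1}\cdot\omega_t),\qquad\lambda_t=\lambda_{t-1}^{\omega_t}.$$
If the inputs are i.i.d. uniform, then $(x_t)$ is a copy of the chain, whatever the plan. The next lemma says that there are plans which make every copy follow a common reference trajectory.

**Lemma 8.** *Let $P$ have a summable coupling, and fix $F\in\mathcal U$. There are numbers $a_T\to0$ with the following property. For each $\beta>0$ there is $\delta\in(0,\beta]$ such that, for every $n\in\mathbf N$ and $\beta'>0$, there are $K$ and a map $\Lambda:\mathcal X^2\to\mathcal A(K,n)$ satisfying*
$$\mathbf E\min\Big(1,\sum_{t=T}^nD_t\Big)\le a_T+\beta',\qquad0\le T\le n,\tag{5}$$
$$\mathbf E\Big[\min\Big(1,\sum_{t=0}^nD_t\Big);\ d(x,y)\le\delta\Big]\le\beta+\beta'.\tag{6}$$
*Here $(x,y)$ is any random pair with both marginals $\pi$; the point $z\sim\pi$ and the uniform inputs $\omega_t$ are independent of each other and of $(x,y)$; and $D_t$ is the distance at time $t$ between the execution of $\Lambda(x,z)$ from $x$ and that of $\Lambda(y,z)$ from $y$, both with these inputs.*

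**Proof.** We first realise the summable coupling from $X_0=x$ and $Z_0=z$. Split $\omega_t$ into three independent uniform variables.

- With the first, draw $Z_t$ from $P(Z_{t-1},\cdot)$.
- With the second, draw $X_t$ from its conditional law under the coupling, given $Z_t$ and the joint history.
- With the third, draw $U_t$ from the conditional law of a uniform variable $u$, given $F(X_{t-1},u)=X_t$.

By faithfulness, $(X_t,Z_t)$ has the required law, and $U_t$ is uniform and independent of $(x,z,\omega_1,\ldots,\omega_{t-1})$. Also $X_t=F(X_{t-1},U_t)$ a.s. Note that $Z_t$ does not depend on $x$.

Let $Y_t$ be given by the same maps as $X_t$, with $y$ in place of $x$. Then $(Y_t,Z_t)$ is also a summable coupling. Put
$$D_t^*=d(X_t,Y_t),\qquad a_T=2\,\mathbf E\min\Big(1,\sum_{t\ge T}d(X_t,Z_t)\Big).$$
By (1), $a_T\to0$. By the triangle inequality, $\mathbf E\min(1,\sum_{t\ge T}D_t^*)\le a_T$.

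Given $\beta$, choose $T_1$ with $a_{T_1}\le\beta/2$. Apply Lemma 6 to the map $(x,z,\omega_1,\ldots,\omega_{T_1})\mapsto(X_0,\ldots,X_{T_1})$. This gives $\delta\in(0,\beta]$, not depending on the joint law of $(x,y)$, such that
$$\mathbf E\Big[\min\Big(1,\sum_{t\le T_1}D_t^*\Big);\ d(x,y)\le\delta\Big]\le\beta/2 .$$
Thus (5) and (6) hold for $D_t^*$, with $\beta'=0$ and for every $n$.

It remains to approximate $X_0,\ldots,X_n$ by the execution of a plan. Let $K$ be a power of 2, let $b_t=\lfloor K\omega_t\rfloor$, and put
$$m_t=\mathbf E(U_t\mid x,z,b_1,\ldots,b_t),\qquad t\le n .$$
By martingale convergence, $\mathbf E|m_t-U_t|\to0$ as $K\to\infty$. Given $(x,z,b_1,\ldots,b_{t-1})$, rank the $K$ possible letters $b_t$ from $0$ to $K-1$ according to the resulting values of $m_t$, breaking ties by letter. Let $\Lambda(x,z)$ replace each of the first $n$ letters by its rank. This is a plan.

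Let $W_t$ be the number which this plan passes to $F$ at step $t$. Conditionally on $(x,z,b_1,\ldots,b_{t-1})$, both $W_t$ and $U_t$ are uniform, and $m_t$ is a non-decreasing function of $W_t$. The monotone coupling on the line minimises mean distance, so $\mathbf E|m_t-W_t|\le\mathbf E|m_t-U_t|$. Hence $\mathbf E|W_t-U_t|\to0$.

Both $(x,W_1,\ldots,W_n)$ and $(x,U_1,\ldots,U_n)$ have law $\pi\times\mathrm{Leb}^n$. So, by Lemma 6, the execution converges in probability to $(X_0,\ldots,X_n)$. The same holds for $y$, with the same mean error. For large $K$ we therefore have $\mathbf E\sum_{t\le n}|D_t-D^*_t|\le\beta'$, whatever the joint law of $(x,y)$. ∎

## 6. Synchronisation with an auxiliary variable.

We now let each copy carry a plan, in such a way that its successive plans are i.i.d. and independent of its trajectory. Atoms are allowed in this section.

**Proposition 9.** *Let $P$ have a summable coupling, let $F\in\mathcal U$, and let $0<\gamma<1$. There are a finite set $R$, an integer $N$, and a map $G=(G_1,G_2):\mathcal X\times R\times[0,1)^2\to\mathcal X\times R$ with the following properties, where $\xi,\zeta$ are independent and uniform.*

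*(a) For every $(x,r)$, the law of $G(x,r,\xi,\zeta)$ is $P(x,\cdot)\times\mathrm{Unif}(R)$.*

*(b) If $(X,r)$ is independent of $(\xi,\zeta)$ and $X\sim\pi$, then $\mathbf E\,d(G_1(X,r,\xi,\zeta),F(X,\xi))\le2\gamma$.*

*(c) Let $(X_t,r_t)$ and $(Y_t,r'_t)$ be driven by $G$ with the same noise, from starting values independent of that noise, with $X_0\sim\pi$ and $Y_0\sim\pi$. Then $\mathbf E\,d(X_N,Y_N)\le10\gamma$.*

**Proof.** The constants must be chosen in the following order. Take $M,\kappa,J$ from Lemma 7, and put $\kappa'=3\kappa+1$. With $a_T$ as in Lemma 8, choose $T\ge1$ such that $\kappa'a_T\le\gamma$, and set
$$p=\gamma^T,\qquad\beta=p\gamma/\kappa'.$$
Take $\delta$ from Lemma 8. Choose $L\ge T$ with $a_L\le\beta\delta$, put $\theta=\beta/L$, and choose $n\ge L$ with $(1-\theta)^n\le\beta$. Finally, take $K$ and $\Lambda$ from Lemma 8 with $\beta'=\beta\delta$, and let $R=\mathcal A(K,n)$.

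From $(x,\lambda)$, the map $G$ proceeds as follows. All random choices other than $\xi$ are made independently using $\zeta$, and so are common to all copies.

1. With probability $\theta$, *reset*: draw $z\sim\pi$, and replace $\lambda$ by $\Lambda(x,z)$.

2. Draw uniform variables $v_1,\ldots,v_M$, and form the candidates $y_j=F(x,\lambda\cdot v_j)$.

3. With probability $\gamma$, call the step *free*, and put $j=1$. Otherwise, put $j=J(x,\mathbf y)$.

4. Draw $\sigma$ uniformly from $R$, and move to $(y_j,\ \lambda^{v_j}\sigma)$.

By Lemma 7(i), the chosen index is independent of $v_1,\ldots,v_M$, whether or not the step is free. So the chosen $v_j$ is uniform, and $y_j\sim P(x,\cdot)$. Because of $\sigma$, the new plan is uniformly distributed and independent of $y_j$. This proves (a). Whatever the plan, the candidates are conditionally i.i.d. $P(x,\cdot)$, so (b) follows from Lemma 7(ii).

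For (c), note that $X_t\sim\pi$ and $Y_t\sim\pi$ for all $t$, and put $e_t=\mathbf P(d(X_t,Y_t)>\delta)$. Fix $t\ge n$ and $L\le\ell\le n$. Condition on the event that the step from time $t-\ell$ is a reset, and that no further reset occurs by time $t$. This event is independent of $(x,y)=(X_{t-\ell},Y_{t-\ell})$, and of all the random choices other than the reset decisions. We claim that, under this conditioning,
$$\mathbf P(d(X_t,Y_t)>\delta)\le(1-p)\,e_{t-\ell}+6p\gamma.\tag{7}$$

Number the last $\ell$ steps $k=1,\ldots,\ell$. Let $v^{(k)}$ be the variable $v_j$ chosen by the first copy at step $k$, and let $\sigma_k$ be the common relabelling. Start with $\alpha_0=\Lambda(x,z)$, $\alpha'_0=\Lambda(y,z)$, and $\tau_0$ the identity, and define
$$\omega_k=\tau_{k-1}\cdot v^{(k)},\qquad\alpha_k=\alpha_{k-1}^{\omega_k},\qquad\alpha'_k=(\alpha'_{k-1})^{\omega_k},\qquad\tau_k=\tau_{k-1}^{v^{(k)}}\sigma_k .$$
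By (4), the first copy holds the plan $\alpha_k\tau_k$ after step $k$, and its trajectory is the execution of $\Lambda(x,z)$ with inputs $\omega_k$.

Say that the copies *split* at the first step at which they choose different indices. Until then, again by (4), the second copy holds the plan $\alpha'_k\tau_k$, and follows the execution of $\Lambda(y,z)$ with the same inputs. Let $D_k$ be the distance between these two executions, both continued to step $\ell$ whether or not a split occurs.

Let $\mathcal F_k$ be generated by $x,y,z$, the decisions as to which of the $\ell$ steps are free, and all the randomness of the first $k$ steps. Given $\mathcal F_{k-1}$, the variable $v^{(k)}$ is uniform, and hence so is $\omega_k$. Thus the $\omega_k$ are i.i.d. uniform and independent of $\mathcal F_0$. It follows that (5) and (6) apply to $(D_k)$, and that $(D_k)$ is independent of which steps are free.

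A split cannot occur at a free step. At any other step $k$, if there has been no split so far, each pair of corresponding candidates has conditional mean distance $\mathbf E(D_k\mid\mathcal F_{k-1})$. So Lemma 7(iii) gives
$$\mathbf P(\text{split at step }k\mid\mathcal F_{k-1})\le\kappa\big(D_{k-1}+\mathbf E(D_k\mid\mathcal F_{k-1})\big).$$

For $0\le i\le\ell$, put $S_k=D_i+\cdots+D_k$. Since $D_k\le1$,
$$\sum_{k=i+1}^\ell(D_{k-1}+D_k)\,\mathbf 1\{S_{k-1}<1\}\le3\min(1,S_\ell).$$
Treating the event $\{S_\ell\ge1\}$ separately, we obtain, for every $E\in\mathcal F_0$,
$$\mathbf P(E,\text{ split at one of the steps }i+1,\ldots,\ell)\le\kappa'\,\mathbf E\big[\min(1,S_\ell);E\big].\tag{8}$$

We apply (8) to two events.

- Let $E_1=\{d(x,y)\le\delta\}$. By (8) with $i=0$, and (6), the probability of $E_1$ together with a split is at most $2\kappa'\beta=2p\gamma$.
- Let $E_2$ be the event that the first $T$ steps are free, so that $\mathbf P(E_2)=p$. By (8) with $i=T$, independence, and (5), the probability of $E_2$ together with a split is at most $p\kappa'(a_T+\beta')\le2p\gamma$.

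Neither event occurs with probability $(1-p)e_{t-\ell}$. Finally, if there is no split then $d(X_t,Y_t)=D_\ell$, and (5) gives
$$\mathbf P(D_\ell>\delta)\le(a_L+\beta')/\delta\le2\beta\le2p\gamma .$$
Adding these four terms proves (7).

The conditioning events for $L\le\ell\le n$ are disjoint. The probability that none of them occurs is at most $\theta L+(1-\theta)^n\le2p\gamma$. Hence
$$e_t\le(1-p)\max_{t-n\le s<t}e_s+8p\gamma,\qquad t\ge n .$$
By induction, $e_t\le8\gamma+(1-p)^{\lfloor t/n\rfloor}$. Choose $N$ so that the last term is at most $\gamma$. Since $\delta\le\gamma$, part (c) follows. ∎

**Remark.** The order of the constants matters for the following reason. Each reset gives two distant copies a chance of about $p$ of locking together, and $p$ is very small. However, $p$ is fixed before $\delta$. We can therefore make the chance that a reset separates two locked copies smaller still.

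## 7. Removing the auxiliary variable.

We now use non-atomicity to hide the auxiliary variable in the state itself. Let $\mathcal B_m$ be countable Borel partitions of $\mathcal X$ into cells of diameter at most $1/m$, each refining the one before.

**Lemma 10.** *Let $P$ be non-atomic, and let $G$ satisfy Proposition 9(a). For each $m$ there are maps $h_m:\mathcal X\to R$ and $H_m:\mathcal X\times[0,1)^3\to\mathcal X$ with the following properties, where $\xi,\zeta,w$ are independent and uniform.*

*(i) For every $x$, we have $H_m(x,\xi,\zeta,w)\sim P(x,\cdot)$.*

*(ii) Let $X\sim\pi$ be independent of $(\xi,\zeta,w)$, and put $X'=H_m(X,\xi,\zeta,w)$. Then, with probability at least $1-1/m$,*
$$d\big(X',G_1(X,h_m(X),\xi,\zeta)\big)\le1/m\qquad\text{and}\qquad h_m(X')=G_2(X,h_m(X),\xi,\zeta).$$

**Proof.** We first find $h$ such that
$$\int\pi(dx)\sum_{B\in\mathcal B_m}\sum_{r\in R}\Big|P(x,B\cap\{h=r\})-\frac{P(x,B)}{|R|}\Big|\le\frac1m.\tag{9}$$
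For $k>m$, give $h$ independent, uniformly distributed values on the cells of $\mathcal B_k$. Each summand in (9) then has mean at most
$$\Big(\sum_{B'\in\mathcal B_k,\ B'\subseteq B}P(x,B')^2\Big)^{1/2}.$$
This is at most $P(x,B)$, and it tends to zero as $k\to\infty$ whenever $P(x,\cdot)$ has no atoms. By dominated convergence, (9) holds for some $k$ and some choice $h=h_m$.

Given $x$, compute $(y,r)=G(x,h(x),\xi,\zeta)$, and let $B\in\mathcal B_m$ be the cell containing $y$. The pair $(B,r)$ has probabilities $P(x,B)/|R|$. Using $w$, couple it maximally with a pair $(B^*,r^*)$ having probabilities $P(x,B^*\cap\{h=r^*\})$. Then draw $H_m$ from $P(x,\cdot)$ conditioned on $B^*\cap\{h=r^*\}$. This gives (i). By (9), the two pairs agree with probability at least $1-1/m$ when $x\sim\pi$, which gives (ii). ∎

Call $F\in\mathcal U$ *invertible* if $\xi$ is a.s. a function of $(X,F(X,\xi))$, where $X\sim\pi$. This is property (c) of Theorem 1.

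**Lemma 11.** *If $P$ is non-atomic, then the invertible update functions form a dense $G_\delta$ subset of $\mathcal U$.*

**Proof.** For $k\in\mathbf N$, consider those $F$ for which $\mathbf E|\xi-g(X,F(X,\xi))|<1/k$ for some bounded continuous $g$. These sets are open, and their intersection is the set of invertible update functions.

For density, fix $F$ and $m$, and identify $\mathcal X$ with a Borel subset of $[0,1]$. Given $(x,u)$, let $B\in\mathcal B_m$ contain $F(x,u)$, and put
$$W=\mathrm{Leb}\{v\le u:F(x,v)\in B\}\,/\,P(x,B).$$
Let $F'(x,u)$ be the $W$-quantile of $P(x,\cdot\mid B)$. For each $x$, this defines a point of $B$ for almost every $u$; elsewhere put $F'=F$.

For uniform $u$, the variable $W$ is uniform given $B$. So $F'\in\mathcal U$, and $\Delta(F,F')\le1/m$. If $P(x,\cdot)$ has no atoms, then $(x,F'(x,u))$ a.s. determines $B$ and $W$, and these together with $x$ a.s. determine $u$. So $F'$ is invertible. ∎

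We can now prove the main result.

**Proof of Theorem 1.** Let $\mathcal G_\epsilon=\{F\in\mathcal U:\inf_ns_n(F)<\epsilon\}$. By Lemma 14 in the Appendix, each $\mathcal G_\epsilon$ is open, and $\bigcap_k\mathcal G_{1/k}$ is exactly the set of $F$ satisfying (a) and (b). By Lemma 11 and Baire's theorem, it suffices to show that each $\mathcal G_\epsilon$ is dense.

Fix $F\in\mathcal U$ and $0<\gamma<1$. Take $R,G,N$ from Proposition 9, and then $h_m,H_m$ from Lemma 10. Give $R$ the discrete metric. From $X_0\sim\pi$, let $X^m_t$ be driven by $H_m$. Let $(\tilde X^m_t,\tilde r^m_t)$ be driven by $G$ from $(X_0,h_m(X_0))$, using the same $(\xi_t,\zeta_t)$.

We claim that, for each fixed $t$, the distance between $(X^m_t,h_m(X^m_t))$ and $(\tilde X^m_t,\tilde r^m_t)$ tends to zero in probability as $m\to\infty$. This is trivial for $t=0$. Suppose it holds at time $t$. Both pairs have first marginal $\pi$, so their laws are at most $|R|\,(\pi\times\mathrm{Unif}(R))$, and both are independent of the next noise. Since $G$ does not depend on $m$, Lemma 6 shows that the distance between their images under $G$ tends to zero in probability. Lemma 10(ii) then gives the claim at time $t+1$.

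Apply the claim to two copies with independent stationary starting points. By Proposition 9(c), for large $m$,
$$\mathbf E\,d(X^m_N,Y^m_N)\le11\gamma .$$
By Proposition 9(b) and Lemma 10(ii), for large $m$ we also have
$$\mathbf E\,d\big(H_m(X,\xi,\zeta,w),F(X,\xi)\big)\le2\gamma+2/m\le3\gamma .$$
Fix such an $m$.

Finally, we combine the three uniform variables into one. Given a uniform $\xi'$, let $\xi$ share its first $j$ binary digits. Use the remaining digits of $\xi'$ to complete $\xi$ and to form $\zeta$ and $w$, so that the three are independent and uniform. Put $F'(x,\xi')=H_m(x,\xi,\zeta,w)$. Then $F'\in\mathcal U$ and $s_N(F')\le11\gamma$. By Lemma 6, $\mathbf E\,d(F(X,\xi),F(X,\xi'))\le\gamma$ for large $j$, and then $\Delta(F,F')\le4\gamma$. Since $\gamma$ was arbitrary, $\mathcal G_\epsilon$ is dense. ∎

**Remarks.**

(i) Theorem 1 is an existence result. It gives convergence in probability from stationary starting points. It does not give exact coalescence, a rate, or a practical sampling algorithm.

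(ii) We do not know whether (1) can be weakened to convergence in probability, which would make the condition necessary and sufficient for non-atomic chains. Nor do we know whether parts (a) and (b) hold for all kernels with atoms, without the extra coordinate of Corollary 4.

## 8. Rates when memory is allowed.

If we no longer insist on an update function, and ask only for a one-sided function of i.i.d. noise, then a contraction can be transferred with no loss of rate. The argument is elementary, and resembles the successive couplings used for Vershik's criterion: each copy follows the one which was started a step later. Atoms are allowed here.

**Proposition 12.** *Suppose that $P$ maps bounded continuous functions to continuous functions, that (2) holds with $Q,D,\rho$ as in Corollary 2, and that $b=\int P(x_0,dy)D(y,x_0)<\infty$ for some $x_0$. Then the stationary chain can be written as $X_n=\Psi(\xi_n,\xi_{n-1},\ldots)$ with i.i.d. uniform $\xi_n$, and there are maps $\Psi_m$ such that*
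$$\mathbf E\,d\big(X_n,\Psi_m(\xi_n,\ldots,\xi_{n-m+1})\big)\le\frac{b\,\rho^m}{1-\rho},\qquad m\ge0.$$

**Proof.** Split each $\xi_n$ into independent uniform variables $\xi_n^1,\xi_n^2,\ldots$. Put $X_n^0=x_0$, and draw $X_n^1\sim P(x_0,\cdot)$ using $\xi_n^1$.

Suppose inductively that $X_n^m$ is a function of $\xi_{n-m+1},\ldots,\xi_{n-1}$ and $\xi_n^1,\ldots,\xi_n^m$, with conditional law $P(X^{m-1}_{n-1},\cdot)$ given $(\xi_k)_{k<n}$. Using $\xi_n^{m+1}$, draw $X_n^{m+1}$ so that $(X_n^{m+1},X_n^m)$ has conditional law $Q((X^m_{n-1},X^{m-1}_{n-1}),\cdot)$. We use the same rule for every $n$. This continues the induction.

By (2), $\mathbf E\,D(X^{m+1}_n,X^m_n)\le b\rho^m$. So $X_n^m$ converges a.s. to a limit $X_n$, and the stated bound holds with $\Psi_m=X^m_n$. For bounded continuous $f$, we may pass to the limit in
$$\mathbf E\big(f(X^m_n)\mid\xi_k,\ k<n\big)=Pf(X^{m-1}_{n-1}).$$
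Hence $(X_n)$ is a stationary chain with kernel $P$. Its marginal law is $\pi$, since (2) allows only one stationary distribution. ∎

This makes limit theorems based on functional dependence available for such chains. For example, let $V_n=g(\xi_n,\xi_{n-1},\ldots)$ have mean zero and a finite moment of order $q>2$. Let $V_m'$ be obtained from $V_m$ by replacing $\xi_0$ with an independent copy. Berkes, Liu, and Wu (2014, Corollary 2.1) show in particular that, if $\|V_m-V'_m\|_q$ decays geometrically, then the partial sums can be coupled with a multiple of Brownian motion, with error $o(n^{1/q})$ a.s.

**Corollary 13.** *Under the assumptions of Proposition 12, let $f:\mathcal X\to\mathbf R$ be Lipschitz for $d$, and let $q>2$. Then there is $\sigma\ge0$ such that the stationary chain and a standard Brownian motion $B$ can be constructed together with*
$$\sum_{k=1}^n\big(f(X_k)-\pi(f)\big)=\sigma B(n)+o(n^{1/q})\qquad\text{a.s.}$$

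**Proof.** At time $m$, the approximation $\Psi_m$ does not involve $\xi_0$. Since $d\le1$, it follows that
$$\mathbf E|f(X_m)-f(X'_m)|^q\le2\,\mathrm{Lip}(f)^q\,b\rho^m/(1-\rho).$$
The result quoted above now applies. ∎

## APPENDIX: The space of update functions.

We collect here the routine facts about $\mathcal U$ which were used above.

**Lemma 14.** *The space $(\mathcal U,\Delta)$ is non-empty and complete, and each $s_n$ is continuous on it. If $\inf_ns_n(F)=0$, then $F$ satisfies (a) and (b) of Theorem 1.*

**Proof.** Every kernel on $\mathcal X$ has an update function. A Cauchy sequence in $\mathcal U$ has a subsequence converging $(\pi\times\mathrm{Leb})$-a.e. to some Borel map $F$. By Fubini's theorem, $F(x,\xi)\sim P(x,\cdot)$ for $\pi$-a.e. $x$. Changing $F$ for the remaining $x$ gives a limit in $\mathcal U$.

Next, let $F^m\to F$ in $\mathcal U$. Drive $X^m_t$ by $F^m$ and $X_t$ by $F$, with the same noise and the same starting point of law $\pi$. Then
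$$\mathbf E\,d(X^m_{t+1},X_{t+1})\le\Delta(F^m,F)+\mathbf E\,d\big(F(X^m_t,\xi_{t+1}),F(X_t,\xi_{t+1})\big).$$
By Lemma 6 and induction on $t$, this tends to zero. So $s_n$ is continuous.

Finally, consider the stationary solution for $F$, and write $\Phi_n=F_0\circ\cdots\circ F_{-n+1}$. Then $X_0=\Phi_n(X_{-n})$, where $X_{-n}\sim\pi$ is independent of $\xi_{-n+1},\ldots,\xi_0$. By Fubini's theorem there is a point $y_n$ with
$$\mathbf E\,d(X_0,\Phi_n(y_n))\le s_n(F).$$
If $\inf_ns_n(F)=0$, then $X_0$ is therefore a limit in probability of functions of $(\xi_k)_{k\le0}$, and so is a.s. such a function. By stationarity, the same function serves at every time.

Let $Y\sim\pi$ be independent of the noise, and let $m\ge n$. The pair $(\Phi_m(Y),\Phi_n(y_n))$ has the same law as $(X_0,\Phi_n(y_n))$. The triangle inequality then gives both $\mathbf E\,d(\Phi_m(Y),X_0)\le2s_n(F)$ and $s_m(F)\le2s_n(F)$. This proves (a) and the rest of (b). ∎
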